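# A Sharp Lipschitz Threshold for the Lyapunov-like Characterization of Predefined-Time Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov-like condition for predefined-time stability of Jiménez-Rodríguez et al. asks one continuous function to serve for every settling-time bound $T_c$. This note studies when a control-affine plant admits such a function, and how regular it can be. If the input matrix has constant rank smaller than the state dimension, the function fails to be locally Lipschitz somewhere on each of its positive level sets, even under Filippov feedback. This obstruction is sharp. Consider a real-analytic plant whose input fields and their Lie brackets span the state space at a single point. Such a function exists if and only if the plant is finite-time stabilizable with a settling time that tends to zero at the origin. Away from the origin, it can then be given any modulus of continuity weaker than Lipschitz. The same holds for smooth plants under a finite-order bracket condition. For these plants, the construction yields static controllers whose bound $T_c$ can be retuned on line.

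## I. Introduction

Finite-time stability [2] guarantees that an equilibrium is reached, and fixed-time stability [3] bounds the arrival time uniformly in the initial state. Predefined-time stability [4] turns that bound into a design parameter $T_c$; see [5] for a recent review.

Jiménez-Rodríguez, Muñoz-Vázquez, Sánchez-Torres, Defoort and Loukianov [1] unified several Lyapunov conditions for this property. In their Theorems 1 and 2, a continuous function $V$ is fixed *before* $T_c$ is chosen. All tunings therefore share the same invariant sets, and switching among them is harmless. The application in [1] uses $V=\|s\|$ for a fully actuated variable $s$. This leaves open how far the condition reaches when there are fewer inputs than states.

Converse theorems for finite- and fixed-time stability [2], [6], [7] treat one vector field at a time, so the function they provide depends on $T_c$. Two classical facts suggest that a common function requires full actuation. Chains of integrators peak when they are made fast [8]. Moreover, Brockett's obstruction [9], which persists for Filippov solutions [10], prevents the inputs from stabilizing the plant without help from the drift. Designs based on Lie brackets commonly avoid that obstruction through time-varying or sampled feedback [11], [12], [13].

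This note shows that full actuation is necessary for Lipschitz functions, and for no weaker modulus of continuity.

- Theorem 1 constructs a common function with any prescribed modulus weaker than Lipschitz away from the origin. It assumes finite-time stabilizability (Definition 2), which is necessary, and a bracket condition. For analytic plants, the brackets need to span at only one point.
- Theorem 2 treats input matrices of constant rank $m<n$. It bounds $T_c$ from below in terms of the Lipschitz constant at any one level set. For locally Lipschitz feedbacks, it also rules out the equality case of [1, Theorem 1].

A gap between continuous and Lipschitz solutions of a different inequality, the $H_\infty$ dissipation inequality, was found in [14]. The degree argument below descends from [9], [15], and the smoothing in Lemma 1 follows [16]. The iteration of small, rapid perturbations is borrowed from convex integration [17]. The descent through iterated brackets was suggested by the flexibility of non-coisotropic sets in symplectic topology [18].

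## II. Preliminaries

### A. Notation

- $M=\mathbb R^n\setminus\{0\}$, $\mathbb R_+=(0,\infty)$, and $\lfloor x\rceil^h=|x|^h\operatorname{sign}(x)$. The closed unit ball is $\mathbb B$ and the unit sphere is $\mathbb S$. Smooth means $C^\infty$.
- $L_XW=\nabla W\cdot X$, and $L_{[X,Y]}=L_XL_Y-L_YL_X$. A *cutoff* is a smooth, compactly supported function with values in $[0,1]$.
- A *weak modulus* is a nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(r)/r\to\infty$ as $r\to0$. Set
$$\|g\|_\omega=\sup|g|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(\|x-y\|)}.$$
If $g_j\to0$ uniformly and the $g_j$ have a common Lipschitz constant $c$, then $\|g_j\|_\omega\to0$. Indeed, the numerator is at most $\min\{c\|x-y\|,2\sup|g_j|\}$.

### B. On common certificates

Consider the plant
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $f$ and the columns $B_1,\dots,B_m$ of $B$ are smooth. Write $F_u=f+Bu$, and let $\mathcal L$ be the Lie algebra generated by $B_1,\dots,B_m$.

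A *feedback* is a measurable, locally bounded map $u:\mathbb R^n\to\mathbb R^m$. Its solutions are those of $\dot x\in\mathcal F_0(x)$, where $\mathcal U$ is the Filippov regularization of $u$ and
$$\mathcal F_\eta(x)=f(x)+B(x)\operatorname{co}\mathcal U(x+\eta\mathbb B)+\eta\mathbb B,\qquad \eta\ge0.$$
Uniqueness is not assumed, and statements refer to all solutions. The following compactness property is standard [19].

**(F)** Let $x_j$ solve $\dot x\in\mathcal F_{\eta_j}(x)$ in a fixed compact set, on intervals of bounded length, with $\eta_j\to\eta\ge0$. Then a subsequence converges uniformly to a solution of $\dot x\in\mathcal F_\eta(x)$.

The condition of [1] is
$$\dot V\le-\frac1{(1-p)T_c}\frac{\kappa(V)^p}{\kappa'(V)}.\tag{2}$$
Here $V$ is continuous, positive definite and radially unbounded, and $0\le p<1$. The map $\kappa:[0,\infty)\to[0,1)$ is a homeomorphism with a continuous positive derivative on $\mathbb R_+$. As usual for continuous functions, $\dot V$ is the upper right Dini derivative along solutions.

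The substitution $W=\kappa(V)^{1-p}$ turns (2) into $\dot W\le-1/T_c$. It is a bijection onto the class $\mathcal W$ of continuous functions $W:\mathbb R^n\to[0,1)$ that vanish only at $0$ and tend to $1$ at infinity. On compact subsets of $M$, it preserves moduli of continuity up to constants. Hence the results below apply to every choice of $\kappa$ and $p$.

**Definition 1.** A feedback *gives $W\in\mathcal W$ the rate $\rho$ on a set* if $W(x(t))+\rho t$ is nonincreasing along every solution arc in that set. The function $W$ is

- a **certificate** if, for every $T_c>0$, some feedback gives it the rate $1/T_c$ on $M$;
- a **practical certificate** if, for all $T_c,\mu>0$, some feedback gives it the rate $1/T_c$ on $\{\|x\|\ge\mu\}$.

These are the hypotheses of Theorems 1 and 2 of [1], with the whole feedback regarded as tunable. The rate $1/T_c$ on $\{\|x\|\ge\mu\}$ implies
$$W(x(t))\le\max\{W(x(0))-t/T_c,\ w_\mu\},\qquad w_\mu=\max_{\|x\|\le\mu}W(x).\tag{3}$$

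**Definition 2.** The plant is **finite-time stabilizable** if some feedback makes the origin Lyapunov stable, brings every solution to it in finite time, and satisfies $T(x)\to0$ as $x\to0$. Here $T(x)$ is the supremum of the settling times of the solutions from $x$.

**Proposition 1.** *(i) A plant with a certificate is finite-time stabilizable.*

*(ii) Suppose that a $C^1$ function $h$, defined near $0$ and constant on no neighborhood of $0$, satisfies $L_{B_i}h=0$ for all $i$. Then there is no practical certificate.*

*Proof.* For (i), let $\mu\to0$ in (3).

For (ii), suppose that $W$ is a practical certificate. Take $\ell\in(0,1)$ with $\{W\le\ell\}$ in the domain of $h$, and a point $x_0$ of this set with $h(x_0)\ne h(0)$. By (3), for small $\mu$ the solutions from $x_0$ stay in this set and satisfy
$$|h(x(T_c))-h(x_0)|\ge\tfrac12|h(0)-h(x_0)|.$$
However, $\dot h=L_fh$ is bounded there independently of the feedback. Thus $T_c$ cannot be arbitrarily small. ∎

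Part (ii) is a form of the peaking phenomenon [8]. It excludes every plant with a constant matrix $B$ of rank less than $n$.

The next lemma supplies the starting point of the construction.

**Lemma 1.** *Let (1) be finite-time stabilizable. There exist $W_0\in\mathcal W$ and a feedback $u_0$, both smooth on $M$, and a continuous $\gamma:M\to\mathbb R_+$ such that, with $F_0=F_{u_0}$,*
$$L_{F_0}W_0<-\gamma\ \text{ on }M,\qquad \gamma(x)\to\infty\ \text{ as }x\to0.$$
*If the given stabilizer is continuous, then $u_0$ can be chosen continuous.*

*Proof.* Let $u$ be the stabilizer. The inclusion $\mathcal F_0$ is upper semicontinuous with compact convex values, and its origin is stable and attracts all solutions. By [16], there is a smooth, positive definite, radially unbounded $U$ with $\nabla U(x)\cdot v<0$ for $x\in M$ and $v\in\mathcal F_0(x)$. Choose $1>r_1>r_2>\cdots\to0$ with $T\le4^{-k}$ on $\{U\le r_k\}$. Put $S_k=\{r_{k+2}\le U\le r_{k+1}\}$ and $c_k=2\cdot4^{-k}$.

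Fix $k$. Take a cutoff $\chi$ equal to $1$ near $S_k$ and supported in $\{2r<U<r_k\}$ for some $r>0$. Let $D=\{r\le U\le2\}$. For $y\in D$, define
$$g(y)=\sup\int\chi(x(t))\,dt,$$
where the supremum is over the solution arcs of $\mathcal F_\eta$ that start at $y$ and stay in $D$. Set $g=0$ outside $D$.

For small $\eta>0$, the function $U$ decreases along these arcs at a rate bounded away from zero. So their durations are uniformly bounded, and $g=0$ on $\{U\le2r\}$. By (F), $g$ is upper semicontinuous. Also $g\le c_k$ for small $\eta$. Otherwise (F) would give a solution of $\mathcal F_0$ spending time at least $c_k$ in $\{0<U\le r_k\}$. Fix such an $\eta$.

There is $\eta'>0$ with the following property. If $U(x)\le1$, $v\in\mathcal F_0(x)$, and the segment from $y$ to $y+tv$, $t\ge0$, lies in $x+\eta'\mathbb B$, then it is a solution arc of $\mathcal F_\eta$ contained in $D$ or in $\{U<2r\}$. In either case,
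$$g(y+tv)-g(y)\le-\int_0^t\chi(y+sv)\,ds.$$
Convolve with a mollifier of sufficiently small radius, divide by $t$, and let $t\to0$. The mollification $h$ of $g$ satisfies $0\le h\le c_k$ and $h(0)=0$. For $v\in\mathcal F_0(x)$, it satisfies $\nabla h\cdot v\le0$ on $\{U\le1\}$ and $\nabla h\cdot v\le-1$ on $S_k$.

Let $\theta$ be smooth and nondecreasing, equal to $0$ below $r_{k+1}$ and to $1$ above $r_k$. Then $h_k=h+\theta(U)(c_k-h)$ is constant on $\{U\ge r_k\}$. It satisfies $\nabla h_k\cdot v\le0$ everywhere and $\nabla h_k\cdot v\le-1$ on $S_k$. Set
$$U_1=U+\sum_k2^kh_k,\qquad W_0=\frac{U_1}{1+U_1}.$$
The series converges uniformly, and near each point of $M$ all but finitely many terms are constant. Hence $W_0\in\mathcal W$ is smooth on $M$. The quantity $\max_{v\in\mathcal F_0(x)}\nabla W_0\cdot v$ is negative on $M$ and tends to $-\infty$ as $x\to0$.

For $x\in M$, pick $w_x\in\mathcal U(x)$. Take a ball about $x$, of radius less than $\|x\|/2$, on which $L_{f+Bw_x}W_0$ is below half its value at $x$. Patch the constants $w_x$ by a partition of unity to obtain $u_0$, and put $u_0(0)=u(0)$. This feedback is locally bounded, and it is continuous at $0$ if $u$ is. Take $\gamma=-\frac12L_{F_0}W_0$. ∎

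### C. Steepening

Where $B^T\nabla W=0$, the control has no influence on $\dot W$. Such points cannot in general be removed. The aim is to make $W$ very steep at all of them, including those created by the modification itself.

Fix a weak modulus $\omega$, a compact $P\subset M$, and a compact neighborhood $Q\subset M$ of $P$. In this subsection, $W$ and $\widetilde W$ are smooth functions on $M$ without critical points, and $\mathbf n_W=\nabla W/\|\nabla W\|$.

**Definition 3.** The function $\widetilde W=W+g$ is an **$\varepsilon$-steepening** of $W$ if $\operatorname{supp}g\subset Q$, $\|g\|_\omega<\varepsilon$, and at each point
$$\nabla\widetilde W=\lambda(\nabla W+e)\quad\text{for some }\lambda\ge1,\ \|e\|<\varepsilon.\tag{4}$$
For a compact $C\subset P\times\mathbb S$, the function $W$ is **$K$-steep on $C$** if $\|\nabla W(x)\|>K$ whenever $(x,\mathbf n_W(x))\in C$. The set $C$ is **removable** if, for all $W$ and all $\varepsilon,K>0$, some $\varepsilon$-steepening of $W$ is $K$-steep on $C$.

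Three properties follow from the definition.

- **(S1)** An $\varepsilon'$-steepening of an $\varepsilon$-steepening is an $(\varepsilon+\varepsilon')$-steepening.
- **(S2)** If $W$ is $K$-steep on $C$, so are its $\varepsilon$-steepenings for small $\varepsilon$. Otherwise, by (4), a limit of violating points would satisfy $(x,\mathbf n_W(x))\in C$ and $\|\nabla W(x)\|\le K$.
- **(S3)** Let $C'\subset C$ be removable or empty. If each point of $C\setminus C'$ has a removable neighborhood in $C$, then $C$ is removable.

To verify (S3), first make $W$ $K$-steep on $C'$. The compact set $\{(x,\mathbf n_W(x)):x\in P,\ \|\nabla W(x)\|\le K\}$ then misses a compact neighborhood of $C'$. Finitely many removable sets cover the rest of $C$. Treat them in turn, using (S1) and (S2).

The following lemma is the central step.

**Lemma 2.** *Let $X,Y$ be smooth vector fields. A compact set $C\subset P\times\mathbb S$ is removable if*
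$$\xi\cdot X(x)=\xi\cdot Y(x)=0,\qquad \xi\cdot[X,Y](x)\ne0\qquad\text{for all }(x,\xi)\in C.$$

*Proof.* Where $[X,Y]\ne0$, one of $X,Y$ is nonzero. By (S3) and symmetry, it suffices to treat the case in which the projection $P_C$ of $C$ lies in the interior of a flow box of $Y$ contained in $Q$. Use coordinates $(y,w)$ on this box, centered at zero, with $Y=\partial_y$. Let $\chi$ be a cutoff supported inside the box and equal to $1$ near $P_C$. Fix $W,\varepsilon,K$.

*Step 1: Making the zeros of $L_YW$ degenerate.* Approximate $W$ in $C^1$ on the box by a polynomial $R$. After adding a small multiple of a high power of $y$, the polynomial $R_y$ has degree $q\ge1$ in $y$ and a nonzero constant leading coefficient. Define
$$\theta_\eta(t)=\frac{t^3}{t^2+\eta^2},\qquad R^\eta(y,w)=R(0,w)+\int_0^y\theta_\eta(R_y(t,w))\,dt.$$
One has $|\theta_\eta(t)-t|\le\eta$ and $0\le\theta_\eta'\le2$. As $\eta\to0$, also $\theta'_\eta\to1$ uniformly on $|t|\ge\sqrt\eta$. Factoring $R_y$ shows that $\{t:|R_y(t,w)|<\sqrt\eta\}$ has length $O(\eta^{1/(2q)})$, uniformly in $w$. Therefore $R^\eta\to R$ in $C^1$.

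Since $\theta_\eta$ vanishes only at $0$ and $\theta_\eta'(0)=0$, the function $L_YR^\eta=\theta_\eta(R_y)$ has zero gradient at each of its zeros. For close enough approximations, $W+\chi(R^\eta-W)$ is an $\varepsilon/2$-steepening with $\lambda=1$. Rename it $W$.

*Step 2: Normalization.* Consider the compact set $\Sigma=\{x:(x,\mathbf n_W(x))\in C\}$. On $\Sigma$,
$$L_XW=L_YW=0,\qquad\nabla L_YW=0,\qquad L_YL_XW=-L_{[X,Y]}W\ne0.$$
Choose smooth functions $\alpha,\beta$ that agree on $\Sigma$ with $L_X^2W/L_YL_XW$ and $1/L_YL_XW$, respectively. Put
$$X'=X-\alpha Y,\qquad Y'=\beta Y,\qquad a=L_{X'}W,\qquad b=L_{Y'}W.$$
Then $\xi\cdot X'=\xi\cdot Y'=0$ on $C$. Since $\nabla a=\nabla L_XW$ on $\Sigma$,
$$\nabla b=0,\qquad L_{X'}a=0,\qquad L_{Y'}a=1\qquad\text{on }\Sigma.\tag{5}$$

*Step 3: A periodic profile.* Choose $\Lambda>K/\min_Q\|\nabla W\|$ and $\zeta\in(0,1/2)$ with $\zeta\max_Q\|\nabla W\|<\varepsilon/4$. Let $\psi$ be a smooth bump function with $0\le\psi\le\psi(0)=\Lambda+1$. If its support is short enough, then
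$$\bar\psi(\sigma):=\frac1{2\pi}\int_0^{2\pi}\psi(\sigma-\sin t)\,dt\le\zeta/2\qquad\text{for all }\sigma.$$
Define
$$H(\tau,\sigma)=\int_0^\tau\big(\psi(\sigma-\sin t)-\bar\psi(\sigma)\big)\,dt,$$
$$G(\tau,\sigma_1,\sigma_2)=H(\tau,\sigma_2)-\frac{\sin(N\sigma_1)}N\big(1+H_\tau(\tau,\sigma_2)\big)\sin\tau.$$
The function $G$ is $2\pi$-periodic in $\tau$. It is bounded, as are its partial derivatives $G_\tau,G_1,G_2$. Fix $N$ so large that $G_\tau\ge-\zeta$ everywhere. By construction,
$$G_1=-(1+G_\tau)\sin\tau\ \text{ when }\sigma_1=0,\qquad G_\tau(\tau,0,\sin\tau)\ge\Lambda.\tag{6}$$

*Step 4: The perturbation.* For $\delta>0$, let
$$W_\delta=W+\delta^2\chi\,G\!\left(\frac W{\delta^2},\frac a\delta,\frac b\delta\right).$$
Its gradient is
$$\nabla W_\delta=(1+\chi G_\tau)\nabla W+\delta\chi(G_1\nabla a+G_2\nabla b)+\delta^2G\nabla\chi.\tag{7}$$
Thus $W_\delta-W\to0$ uniformly with bounded gradients, and $\mathbf n_{W_\delta}\to\mathbf n_W$ uniformly. For small $\delta$, the function $W_\delta$ is an $\varepsilon/2$-steepening, with $\lambda=\max\{1,1+\chi G_\tau\}$.

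Suppose that it fails to be $K$-steep on $C$ for a sequence $\delta\to0$, at points $x_\delta\in P_C$. Along a subsequence, $x_\delta\to x\in\Sigma$. Let $(\tau,\sigma_1,\sigma_2)$ be the argument of $G$ at $x_\delta$, with $\tau$ taken modulo $2\pi$. At $x_\delta$, both $L_{X'}W_\delta$ and $L_{Y'}W_\delta$ vanish. Dividing these equations by $\delta$ gives
$$(1+G_\tau)\sigma_1+G_1L_{X'}a+G_2L_{X'}b=0,$$
$$(1+G_\tau)\sigma_2+G_1L_{Y'}a+G_2L_{Y'}b=0.$$
By (5) and $1+G_\tau\ge1/2$, the first equation forces $\sigma_1\to0$, and the second keeps $\sigma_2$ bounded. At a limit point $(\tau,0,\sigma_2)$, the second reads $(1+G_\tau)\sigma_2+G_1=0$.

Now (6) gives $\sigma_2=\sin\tau$, and hence $G_\tau\ge\Lambda$. Passing to the limit in (7) yields $K\ge(1+\Lambda)\|\nabla W(x)\|$, contrary to the choice of $\Lambda$. Property (S1) completes the proof. ∎

### D. Flexible sets

Fix $\omega$ and the data of Lemma 1. A smooth function $W$ on $M$ is *admissible* if $L_{F_0}W<-\gamma$. A *constraint* is an inequality $L_{F_u}W<-c$ on a compact subset of $M$, where $u$ is smooth on $M$ and $c>0$.

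**Definition 4.** A compact $P\subset M$ is **flexible** if the following holds for every admissible $W$, every finite list of constraints satisfied by $W$, and all $\varepsilon,\rho>0$. There exist $g\in C_c^\infty(M)$ with $\|g\|_\omega<\varepsilon$, and a smooth $u:M\to\mathbb R^m$, such that $W+g$ is admissible, satisfies the listed constraints, and has $L_{F_u}(W+g)<-\rho$ on $P$.

**Lemma 3.** *A compact $P\subset M$ is flexible in each of the following cases.*

*(i) There is a flexible or empty $P'\subset P$ such that each point of $P\setminus P'$ has a flexible neighborhood in $P$.*

*(ii) There is a finite family $\mathcal X$ of smooth vector fields such that, at each $x\in P$, its members lie in $\operatorname{im}B(x)$ and its Lie algebra has rank $n$.*

*(iii) Some smooth $\phi$ satisfies $\phi=0$, $B^T\nabla\phi=0$ and $L_f\phi>0$ on $P$.*

*Proof.* (i) Treat $P'$ with tolerance $\varepsilon/2$. The resulting strict inequality holds on a compact neighborhood of $P'$; add it to the list. Finitely many flexible sets cover the rest of $P$. Treat them in turn with total tolerance $\varepsilon/2$, each time adding the new inequality on a neighborhood. Since $L_{F_u}W$ is affine in $u$, a partition of unity combines the feedbacks.

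(ii) Let $C_j$ consist of the pairs $(x,\xi)\in P\times\mathbb S$ such that $\xi$ is orthogonal at $x$ to all right-nested brackets of at most $j$ members of $\mathcal X$. These compact sets decrease and have empty intersection, so one of them is empty. Each point of $C_j\setminus C_{j+1}$ has a compact neighborhood in $C_j$ to which Lemma 2 applies, with $X\in\mathcal X$ and $Y$ a bracket of length $j$. By (S3) and downward induction, $C_1$ is removable.

By (4) and compactness of $Q$, every steepening $\widetilde W$ of sufficiently small tolerance is admissible and satisfies the listed constraints. It also satisfies $L_{F_0}\widetilde W\le-c\|\nabla\widetilde W\|$ on $P$, where $c>0$ does not depend on the steepening. Choose one that is $(\rho/c)$-steep on $C_1$.

If $x\in P$ and $B^T\nabla\widetilde W(x)=0$, then $(x,\mathbf n_{\widetilde W}(x))\in C_1$, and so $L_{F_0}\widetilde W(x)<-\rho$. Hence $\|B^T\nabla\widetilde W\|$ is bounded away from zero on the compact set $\{x\in P:L_{F_0}\widetilde W\ge-\rho\}$. The feedback $u=u_0-kB^T\nabla\widetilde W$ works for large $k$.

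(iii) On $P$, one has $L_{F_u}\phi=L_f\phi$ for every $u$. So there is a neighborhood of $P$ on which $L_F\phi\ge c>0$ for $F=F_0$ and for each field $F$ in the list. Let $\chi$ be a cutoff supported there and equal to $1$ near $P$. Put
$$g=-(\rho/c)\,\delta\,\chi\arctan(\phi/\delta).$$
As $\delta\to0$, one has $\|g\|_\omega\to0$ and $L_Fg\le O(\delta)$ for all these fields. Thus the strict inequalities persist. On $P$, $L_{F_0}g\le-\rho$, so $u=u_0$ works. ∎

## III. Existence and regularity of a common Lyapunov function

This section contains the two main results. The first constructs certificates, and the second shows that their regularity cannot be raised to Lipschitz.

Let $\mathcal J_0$ be the set of functions $\det[Y_1,\dots,Y_n]$ with $Y_1,\dots,Y_n\in\mathcal L$. Let $\mathcal J_{q+1}$ consist of $\mathcal J_q$ together with all $L_f\phi$ and $L_{B_i}\phi$ for $\phi\in\mathcal J_q$. Consider the condition

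**(H)** For every $x\in M$, some function in $\bigcup_q\mathcal J_q$ is nonzero at $x$.

It holds if $\mathcal L$ has rank $n$ on $M$, but it also allows the rank to drop.

**Theorem 1.** *Suppose that (1) satisfies (H), or that it is real analytic and $\mathcal L$ has rank $n$ at one point. Then it has a certificate if and only if it is finite-time stabilizable.*

*In that case, for every weak modulus $\omega$ there is a certificate $W$ such that, on each compact $A\subset M$,*
$$|W(x)-W(y)|\le c_A\,\omega(\|x-y\|),\qquad x\ne y.$$
*The corresponding feedbacks $u(x;T_c)$ can be chosen smooth on $M\times\mathbb R_+$, with forward unique solutions. They can also be chosen continuous at the origin if the stabilizer in Definition 2 is continuous.*

*Proof.* Necessity is Proposition 1(i). Assume finite-time stabilizability and apply Lemma 1.

*Step 1: The analytic hypothesis implies (H).* By Nagano's theorem [20], the Lie algebra generated by the analytic fields $f,B_1,\dots,B_m$ partitions $\mathbb R^n$ into maximal integral manifolds. Trajectories with bounded measurable controls stay in these manifolds. Every state can be steered to $0$ by such a control, so there is only one manifold. Hence this algebra has rank $n$ everywhere.

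Take $\phi\in\mathcal J_0$ not identically zero. If (H) failed at $x$, all iterated derivatives of $\phi$ along this algebra would vanish at $x$. Its Taylor series at $x$ would then vanish, contradicting analyticity.

*Step 2: Every compact $A\subset M$ is flexible.* Define
$$P_q=\{x\in A:\phi(x)=0\ \text{for all }\phi\in\mathcal J_q\},$$
$$P'_q=\{x\in P_q:B^T\nabla\phi(x)=0\ \text{for all }\phi\in\mathcal J_q\}.$$
Then $P_{q+1}\subset P'_q\subset P_q$. By (H) and compactness, $P_q$ is empty for large $q$. Suppose that $P_{q+1}$ is flexible or empty.

At a point of $P'_q\setminus P_{q+1}$, some $\phi\in\mathcal J_q$ has $L_f\phi\ne0$. Lemma 3(iii), applied to $\pm\phi$, gives a flexible neighborhood in $P'_q$. By Lemma 3(i), $P'_q$ is flexible.

At a point of $P_q\setminus P'_q$, some $\phi\in\mathcal J_q$ has $L_{B_i}\phi\ne0$ for some $i$. Take $\mathcal X=\{B_i,\phi\,\partial_1,\dots,\phi\,\partial_n\}$. On $P_q$, the fields $\phi\,\partial_j$ vanish and
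$$[B_i,\phi\,\partial_j]=(L_{B_i}\phi)\,\partial_j.$$
Lemma 3(ii) gives a flexible neighborhood in $P_q$. By Lemma 3(i), $P_q$ is flexible.

By downward induction, $P_0$ is flexible. Near each point of $A\setminus P_0$, Lemma 3(ii) applies with $\mathcal X=\{B_1,\dots,B_m\}$. Hence $A$ is flexible.

*Step 3: The function.* Let $A_k=\{2^{-k}\le\|x\|\le2^k\}$ for $k\ge1$. Starting from $W_0$, construct admissible functions $W_k=W_{k-1}+g_k$, with $g_k\in C_c^\infty(M)$ and $\|g_k\|_\omega<2^{-k}$, and smooth maps $v_k$ such that
$$L_{f+B(v_k+d)}W_l<-k\quad\text{on }A_k,\quad\text{for all }l\ge k\text{ and }d\in[-k,k]^m.\tag{8}$$
At stage $k$, Step 2 gives the inequality for $l=k$ and $d=0$, while preserving all earlier constraints. Subtracting $\lambda B^T\nabla W_k$ from $v_k$, with $\lambda$ large, extends it to the whole cube, because
$$d\cdot B^T\nabla W_k-\lambda\|B^T\nabla W_k\|^2\le\|d\|^2/(4\lambda).$$
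Then add to the list the $2^m$ constraints given by the vertices of the cube.

The functions $W_k$ converge uniformly to a continuous $W$ with $\|W-W_0\|_\omega\le1$. This gives the required modulus, since $W_0$ is smooth on $M$. Each $g_k$ has compact support in $M$, so $W(0)=0$ and $W\to1$ at infinity.

Integrating $L_{F_0}W_k<-\gamma$ and letting $k\to\infty$ shows that $W$ strictly decreases along $F_0$. Since $W_0$ is a strict Lyapunov function, every maximal trajectory of $F_0$ in $M$ tends to $0$ forward and to infinity backward. Therefore $0<W<1$ on $M$, and $W\in\mathcal W$.

*Step 4: The feedbacks.* Cover $M\times\mathbb R_+$ by the open sets
$$O_0=\{(x,T_c):\gamma(x)T_c>1\},\qquad O_k=\operatorname{int}A_k\times(1/k,\infty),\quad k\ge1.$$
Take a locally finite smooth partition of unity $\{\chi_k\}$ subordinate to this cover, with $\chi_0=1$ where $\gamma(x)T_c\ge2$. Set
$$u(x;T_c)=\chi_0(x,T_c)\,u_0(x)+\sum_{k\ge1}\chi_k(x,T_c)\,v_k(x),\qquad u(0;T_c)=u_0(0).\tag{9}$$
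Since $\gamma\to\infty$ at the origin, this feedback coincides with $u_0$ near $0$, locally uniformly in $T_c$. So it is locally bounded, and it is continuous if $u_0$ is.

On each compact subset of $M\times\mathbb R_+$, admissibility and (8) give
$$\nabla W_l(x)\cdot\big(f(x)+B(x)u(x;T_c)\big)<-1/T_c\qquad\text{for all large }l.\tag{10}$$
Integrate along a compact solution arc in $M$ and let $l\to\infty$. This shows that (9) gives $W$ the rate $1/T_c$. Solutions are unique in $M$ and cannot leave the origin, by (3). ∎

**Remark 1.** Take $\omega(r)=r\log(1/r)$ for small $r$. The resulting certificate is locally Hölder on $M$ with every exponent less than one.

For $W\in\mathcal W$ and $0<\ell<1$, define the Lipschitz constant at level $\ell$ by
$$\operatorname{Lip}_\ell W=\lim_{r\to0}\ \sup\left\{\frac{|W(y)-W(x)|}{\|y-x\|}:\ W(x)=\ell,\ 0<\|y-x\|\le r\right\}.$$
By compactness, it is finite if $W$ is Lipschitz near each point of $\{W=\ell\}$.

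**Theorem 2.** *Suppose that $\operatorname{rank}B(x)=m<n$ for all $x$, and let $W\in\mathcal W$.*

*(i) If $\operatorname{Lip}_\ell W<\infty$, there is $\mu>0$ such that any feedback giving $W$ the rate $1/T_c$ on $\{\|x\|\ge\mu\}$ satisfies*
$$T_c\cdot\operatorname{Lip}_\ell W\cdot\max_{W(x)=\ell}\|f(x)\|\ \ge\ 1.\tag{11}$$
*Consequently, every certificate and every practical certificate has $\operatorname{Lip}_\ell W=\infty$ for all $\ell\in(0,1)$.*

*(ii) If $0<T_2<T_1$, there are no two feedbacks, locally Lipschitz on $M$, that yield respectively $\dot W=-1/T_1$ and $\dot W\le-1/T_2$ on $M$.*

*Proof.* Let $\Omega=\{W<\ell\}$, a bounded open neighborhood of $0$. The orthogonal complement of $\operatorname{im}B$ is a vector bundle of positive rank over $\mathbb R^n$, so it is trivial. Hence there is a continuous unit field $\nu$ with $\nu^TB=0$. Its Brouwer degree on $\Omega$ is zero.

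(i) Choose $r>0$ with $r\mathbb B\subset\Omega$, and $\mu>0$ with $w_\mu<\min_{\|x\|\ge r}W$. Let $u$ be a feedback as in the statement. Let $u_j$ be its mollifications of radius $1/j$, and let $\Phi_j$ be the flow of $F_{u_j}$. The $u_j$ are locally bounded uniformly in $j$, and $F_{u_j}(x)\in\mathcal F_{1/j}(x)$.

Fix $\theta\in(0,1)$ and $\tau>0$ with $\ell-\tau/T_c>w_\mu$. Apply (F) up to the exit time from a slightly larger sublevel set, and compare with (3). For large $j$ and all $x\in\partial\Omega$, the flow then exists on $[0,T_c]$ and satisfies
$$W(\Phi_j(t,x))\le\ell-\theta\tau/T_c\quad(\tau\le t\le T_c),\qquad\|\Phi_j(T_c,x)\|<r.\tag{12}$$

Put $D(x)=x-\Phi_j(\tau,x)$ on $\partial\Omega$. Deform it first through $x-\Phi_j(t,x)$, with $t$ running from $\tau$ to $T_c$, and then through $x-s\Phi_j(T_c,x)$, with $s$ running from $1$ to $0$. By (12), no zero occurs. Thus $D$ has degree one.

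The linear homotopy from $D$ to $\nu$ must therefore vanish somewhere on $\partial\Omega$. At such a point, $D(x)=-\|D(x)\|\nu(x)$, and so
$$\|D(x)\|=\int_0^\tau\nu(x)\cdot F_{u_j}(\Phi_j(t,x))\,dt\le\tau\|f(x)\|+O(\tau^2).$$
Here $\nu(x)^TB(x)=0$ was used, and the error is uniform in $j$. Together with (12), this gives
$$\frac{\theta\tau}{T_c}\le\big(\operatorname{Lip}_\ell W+o(1)\big)\Big(\tau\max_{W=\ell}\|f\|+O(\tau^2)\Big)\qquad\text{as }\tau\to0.$$
Divide by $\tau$, let $\tau\to0$, and then let $\theta\to1$ to obtain (11).

(ii) Suppose that such feedbacks exist, with closed-loop fields $F^1$ and $F^2$. For $s\in[0,1]$, the local flow of $F^2-sF^1$ is a limit of alternating short forward steps of $F^2$ and backward steps of $F^1$, by the Lie–Trotter formula. Along this flow, $W$ decreases at rate at least $1/T_2-s/T_1>0$. Hence $F^2-sF^1$ has no zero in $M$, and the restrictions of $F^2$ and $F^2-F^1$ to $\partial\Omega$ have the same degree.

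The field $F^2-F^1$ is orthogonal to $\nu$, so this degree is zero. On the other hand, the degree of $D$ in part (i) was computed without using $\operatorname{Lip}_\ell W<\infty$. Apply that construction to $F^2$. For small $\tau$ and large $j$, the map $-D/\tau$ is uniformly close to $F^2$ on $\partial\Omega$. So $F^2$ has degree $(-1)^n$, a contradiction. ∎

**Remark 2.** Rescaling does not evade Theorem 2(i). Suppose that $W=\alpha(U)$, with $\alpha$ strictly increasing and $U$ locally Lipschitz on $M$. Since $\alpha$ is differentiable almost everywhere, some level has $\operatorname{Lip}_\ell W<\infty$. In particular, the radial functions $V=\alpha(\|x\|)$ used in [1, Theorem 2] to assign the ultimate bound cannot serve for the full state when $\operatorname{rank}B\equiv m<n$.

When exactly one input is missing, the answer is complete.

**Corollary 1.** *Let (1) be real analytic, with $\operatorname{rank}B\equiv m=n-1$. It has a certificate if and only if it is finite-time stabilizable and $\operatorname{im}B$ is not involutive. The certificate can then have any prescribed weak modulus on compact subsets of $M$, but it is never locally Lipschitz on $M$.*

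*Proof.* If $\operatorname{im}B$ is involutive, the Frobenius theorem provides a function $h$ as in Proposition 1(ii). Otherwise $\mathcal L$ has rank $n$ at some point, and Theorems 1 and 2 apply. ∎

## IV. Application: predefined-time controllers with on-line retuning

### A. Problem statement

Consider the plant with a measurable matched disturbance,
$$\dot x=f(x)+B(x)\big(u+d(t)\big),\qquad\|d(t)\|\le\bar d.\tag{13}$$
There are two objectives, both concerning the full state. For $d=0$, the origin should be reached on schedule even if $T_c$ is changed during operation. For $\bar d>0$, a prescribed ball should be reached within a prescribed time. In both cases, a shorter deadline should not enlarge the guaranteed bound on the transient.

### B. Proposed solution

**Corollary 2.** *Let (1) be finite-time stabilizable and satisfy the hypothesis of Theorem 1. Let $W$ be the certificate constructed there.*

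*(i) Let $d=0$, and let $T_c(\cdot)>0$ be measurable, with $T_c$ and $1/T_c$ locally bounded. Under the feedback $u(x;T_c(t))$ of (9),*
$$W(x(t))\le\max\left\{W(x(0))-\int_0^t\frac{ds}{T_c(s)},\ 0\right\}.$$
*In particular, every solution is at the origin once the integral reaches $1$.*

*(ii) For all $T_c,b,\bar d>0$, there is a feedback, smooth on $\mathbb R^n$, under which every solution of (13) satisfies $\|x(t)\|\le b$ for $t\ge T_c$. Moreover, $W$ decreases along solutions while $\|x\|\ge b$.*

*Proof.* For (i), integrate (10) along compact arcs in $M$ and let $l\to\infty$.

For (ii), choose $\mu>0$ with $w_\mu<\min_{\|x\|\ge b}W$, so that $\mu<b$. The sets $\operatorname{int}A_k$ with $k\ge\max\{1/T_c,\bar d\}$ cover $M$. Patch the corresponding $v_k$ by a partition of unity. Multiply the result by a smooth function that vanishes near $0$ and equals $1$ for $\|x\|\ge\mu$. By (8), $W$ has the rate $1/T_c$ on $\{\|x\|\ge\mu\}$ for every allowed disturbance. The claim follows from (3). ∎

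**Example 1.** Consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1+\epsilon\,(x_3-c)\sin(x_1)\,u_2,$$
with real constants $\epsilon$ and $c$, and the feedback
$$u_1=-\lfloor x_3\rceil^{1/3}-\lfloor x_1\rceil^{1/2},\qquad u_2=-\lfloor x_2\rceil^{1/2}.$$
The coordinate $x_2$ vanishes at time $2|x_2(0)|^{1/2}$. Until then, the other equations have at most linear growth, and small initial states remain small. Afterwards, the loop is a double integrator whose energy $\frac34|x_3|^{4/3}+\frac12x_1^2$ has derivative $-|x_1|^{3/2}$. It is asymptotically stable and homogeneous of negative degree. Hence it is finite-time stable, with settling time tending to zero at the origin [21]. So Definition 2 holds for all $\epsilon$ and $c$.

Moreover,
$$\det\big[B_1,B_2,[B_1,B_2]\big]=\epsilon\,(x_3-c)\cos x_1.$$
For $\epsilon=0$, the plant is linear and controllable, but it has no certificate. For every $\epsilon\ne0$, it has a certificate with continuous feedbacks that is locally Hölder on $M$ with every exponent less than one. It has no certificate that is locally Lipschitz on $M$.

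Both input fields are tangent to the plane $x_3=c$. For $c=0$, the rank of $\mathcal L$ therefore drops at the origin itself. For $c=1$, the input fields alone cannot bring any state with $x_3\ge1$ near the origin. The certificate then depends on the drift to carry solutions across that plane.

## V. Conclusion

This note examined how far the Lyapunov-like condition of [1] extends beyond full actuation. For input matrices of constant rank $m<n$, a function that serves for every $T_c$ must fail to be Lipschitz at each positive level. Under (H), or for analytic plants whose input brackets span at one point, finite-time stabilizability in the sense of Definition 2 yields such a function with any weaker modulus away from the origin.

Two questions remain open. The results do not decide existence for analytic plants whose input Lie algebra has rank less than $n$ everywhere and admits no first integral near the origin. Also, the construction gives no estimate of the control amplitude as $T_c\to0$, which an implementation would need.

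## References

[1] E. Jiménez-Rodríguez, A. J. Muñoz-Vázquez, J. D. Sánchez-Torres, M. Defoort, and A. G. Loukianov, "A Lyapunov-like characterization of predefined-time stability," *IEEE Trans. Autom. Control*, vol. 65, 2020; arXiv:1910.14604.

[2] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] J. D. Sánchez-Torres, D. Gómez-Gutiérrez, E. López, and A. G. Loukianov, "A class of predefined-time stable dynamical systems," *IMA J. Math. Control Inform.*, vol. 35, 2018.

[5] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[6] F. Lopez-Ramirez, D. Efimov, A. Polyakov, and W. Perruquetti, "Conditions for fixed-time stability and stabilization of continuous autonomous systems," *Syst. Control Lett.*, vol. 129, 2019.

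[7] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538, 2026.

[8] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[9] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[10] E. P. Ryan, "On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback," *SIAM J. Control Optim.*, vol. 32, 1994.

[11] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

[12] A. Zuyev and V. Grushkovskaya, "On stabilization of nonlinear systems with drift by time-varying feedback laws," arXiv:1904.10219, 2019.

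[13] G. Fusco, M. Motta, and F. Rampazzo, "A Lie-bracket-based notion of stabilizing feedback in optimal control," arXiv:2302.08915, 2023.

[14] L. Rosier and E. D. Sontag, "Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control," arXiv:math/9912007, 1999.

[15] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[16] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

[17] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[18] M. Usher, "Submanifolds and the Hofer norm," *J. Eur. Math. Soc.*, vol. 16, 2014.

[19] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[20] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

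[21] S. P. Bhat and D. S. Bernstein, "Geometric homogeneity with applications to finite-time stability," *Math. Control Signals Systems*, vol. 17, 2005.
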